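\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\lE}{\lambda^{\mathrm{E}}}
\newcommand{\Lp}{\Lambda_{\mathrm{peak}}}
\newcommand{\La}{\Lambda_{\mathrm{avg}}}
\newcommand{\LpF}{\Lambda_{\mathrm{peak}}^{\mathrm{FCFS}}}
\newcommand{\LaF}{\Lambda_{\mathrm{avg}}^{\mathrm{FCFS}}}

\title{Distribution-Free Hyper-Scalable Load Balancing\\ with a Strict Queue Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher that must guarantee a queue limit $K$, and learns about departures only through probes sent at rate $\delta$ per server, can sustain only a limited throughput. This limit is known for exponential job sizes. We ask what can be guaranteed in the many-server regime when the sizes are i.i.d.\ with unit mean, hidden until completion, and otherwise arbitrary.

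If successive probes of a server must be at least $1/\delta$ apart, and servers may preempt and idle, the answer is exactly $1-B(K,1/\delta)$, where $B$ is the Erlang loss formula. No algorithm can guarantee more, even if it is told the distribution, and a scheme whose throughput is the same for all distributions comes arbitrarily close. It follows that dropping the exponential assumption costs at most a factor $1+4/\sqrt K$ in the message rate. With first-come-first-served (FCFS) servers the answer falls to $K\delta/(1+K\delta)$. For FCFS servers with a constraint on the average message rate only, we determine the required rate to within a factor $\ee$. In that setting we also show that the fraction of capacity lost in the worst case is asymptotic to $(1-1/K)^{K-1}/(2K\delta)$ as $K\delta\to\infty$, uniformly in $K$.
\end{abstract}

\section{Introduction}

In a large parallel-server system, even one message per job may be more than the dispatcher can afford. Van der Boor, Borst and Van Leeuwaarden~\cite{BBL20} determined what is possible below that level when the dispatcher must also guarantee that no queue ever exceeds a limit~$K$. For unit-mean exponential job sizes and $\delta$ probes per server per time unit, they showed that the optimal many-server throughput is
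\[
\lambda^*(\delta,K)=\delta M_K(1/\delta),\qquad M_K(t)=\E\min\{K,\mathrm{Poisson}(t)\}.
\]

The scheme of~\cite{BBL20} respects the queue limit and the message budget whatever the job sizes are. Its throughput enjoys no such protection, and simulations in~\cite{BBL20} show it falling below $\lambda^*$ for a more variable Gamma distribution. This raises the question that we address here: \emph{what takes the place of $\lambda^*(\delta,K)$ when only the mean job size is specified?}

The answer depends strongly on the order in which a server handles its jobs, which has no effect on the throughput in the exponential case. With FCFS service a large part of the throughput can be lost, whatever the dispatcher does. With a suitable form of processor sharing, the dispatcher of~\cite{BBL20} needs no modification, and a modest increase of the message rate makes up for the loss.

\paragraph{Model set-up and insensitive scheme}
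There are $N$ unit-speed servers, initially empty. Jobs reach a single dispatcher as a Poisson process of rate $\lambda N$, and each must be forwarded or blocked on arrival. Job sizes are i.i.d.\ with a distribution $F$ on $[0,\infty)$ of mean one. Neither the dispatcher nor a server sees the size of a job before it completes.

A probe returns the current queue length of one server, and there is no other feedback. The \emph{state} of a server is its last reported queue length, initially zero, plus the number of jobs sent to it since. A job may only be sent to a server whose state is below~$K$. When $F$ has unbounded support, this is the only way to be certain of the queue limit.

We distinguish two versions of the budget. The \emph{peak budget} requires successive probes of any one server to be at least $\tau=1/\delta$ apart. The \emph{average budget} only limits the long-run probe rate per server to $\delta$. For exponential sizes both lead to $\lambda^*$, since the upper bound in~\cite{BBL20} holds under the average budget and the scheme there obeys the peak budget.

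Our main scheme rests on a simple observation. If a server is probed and refilled every $\tau$ time units, then a buffer slot that becomes vacant holds a new job at most $\tau$ later. The actual delay is correlated with the job sizes and across slots. The server can remove this correlation by ignoring the slot for the full time $\tau$, even if the new job comes earlier. The $K$ slots then behave as the customers of a finite-source queue, which under processor sharing is insensitive to~$F$.

\paragraph{Main contributions}
We first prove that under the peak budget the best throughput that can be guaranteed for all $F$ is $1-B(K,1/\delta)$, for every $K$ and $\delta$. The upper bound covers all dispatching, probing and scheduling rules in the above model, including rules tailored to $F$. Thus the deliberate waiting in our scheme costs nothing in the worst case. A comparison with $\lambda^*$ shows that, in terms of the required message rate, no distribution is harder than the exponential by more than a factor $1+4/\sqrt K$.

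We then show that FCFS servers do not share this robustness. We find their guaranteed throughput exactly under the peak budget. Under the average budget we give bounds that differ by less than a factor $\ee$ in the message rate, and obtain the sharp constant as $K\delta\to\infty$. The exact values under the average budget remain open for $K\ge2$.

\paragraph{Background on sparse feedback and insensitivity}
Trade-offs between delay, memory and messages were studied in~\cite{GTZ}, and hyper-scalable schemes were introduced in~\cite{BBL19}. A recent restless-bandit treatment of dispatching with outdated queue lengths~\cite{CM} assumes Poisson service opportunities.

The closest work on general job sizes is that of Hellemans, Kielanski and Van Houdt~\cite{HKV}. They analyze a cavity queue that is conjectured to describe one particular policy, with Poisson probes, greedy assignment and jobs served one after another. Their Theorem~4.7 bounds its maximum queue length by $\lceil\lambda/((1-\lambda)\delta)\rceil$ for all phase-type distributions, and shows tightness by mixing tiny jobs with rare huge ones. The expression $K\delta/(1+K\delta)$ and the use of such mixtures are therefore due to them. We show that this expression bounds every FCFS algorithm under the peak budget, and that it can be beaten in two ways. Under the average budget, which is the one Poisson probing obeys, our FCFS schemes reduce the worst-case message rate by a factor that approaches $2(1-1/K)^{1-K}$ as $\lambda\uparrow1$. With preemption, the order of that rate drops from $(1-\lambda)^{-1}$ to $(1-\lambda)^{-1/K}$.

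Insensitive load balancing has been developed for dispatchers that know the current queue lengths or learn of every departure~\cite{BJP,Comte,JP}. The underlying insensitivity of closed networks is classical~\cite{BCMP,Kelly}, including versions with dependent holding times~\cite{KM,KRS}. Padding a variable delay to a constant is the familiar principle of a de-jitter buffer. Finally, detecting the completion of a single job is an inspection problem in the sense of~\cite{BHP}. Minimax versions appear in~\cite{Diamond,Keller}, and the use of randomized schedules in particular in~\cite{Diamond}.

\paragraph{Organization of the paper}
Section~\ref{sec:main} contains the upper bound and the insensitive scheme. Section~\ref{sec:fcfs} gives the benchmarks for FCFS servers, and Section~\ref{sec:ext} presents an FCFS scheme that attains the sharp constant at high throughput. The closed-network results used for all the schemes are proved in Section~\ref{sec:cqn}. Section~\ref{sec:concl} concludes.

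\section{Main results}\label{sec:main}

An \emph{algorithm} consists of dispatching and probing rules for the dispatcher and a scheduling rule for each server. All rules may be randomized. A server acts on its own history, and may preempt, divide its capacity, or idle. An \emph{FCFS algorithm} only ever serves the oldest job at each server, but may still idle. A job leaves as soon as its attained service reaches its size; for a job of size zero this is the moment it is taken into service.

Let $A(T)$ and $P(T)$ be the numbers of admitted jobs and of probes in $[0,T]$. The \emph{throughput} is $\limsup_{T\to\infty}\E A(T)/(NT)$, and the average budget requires $\limsup_{T\to\infty}\E P(T)/(NT)\le\delta$. We say that $\theta$ can be \emph{guaranteed} if there are algorithms, one for each $N$ and not depending on $F$, whose throughput has lower limit at least $\min\{\lambda,\theta\}$ as $N\to\infty$, for every $\lambda$ and every $F$. The supremum of such $\theta$ is denoted by $\Lp(\delta,K)$ or $\La(\delta,K)$, according to the budget. A superscript indicates a restriction to FCFS algorithms.

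Write
\[
B(K,a)=\frac{a^K/K!}{\sum_{j=0}^K a^j/j!},\qquad \lE(\delta,K)=1-B(K,1/\delta).
\]
This section establishes that, for all $\delta>0$ and $K\ge1$,
\begin{itemize}
\item $\Lp(\delta,K)=\lE(\delta,K)$;
\item $\lambda^*\big(\delta/(1+4/\sqrt K),K\big)\le\Lp(\delta,K)\le\La(\delta,K)\le\lambda^*(\delta,K)$.
\end{itemize}
The last inequality is Theorem~1 of~\cite{BBL20}, which states that for exponential sizes no algorithm with average budget $\delta$ has throughput above $\lambda^*(\delta,K)$. The other claims follow from Theorems~\ref{th:upper} and~\ref{th:scheme} and Proposition~\ref{prop:props}.

\subsection{Universal upper bound}

For $0<p<1$, let $F_p$ be the distribution of a job that has size zero with probability $1-p$, and is otherwise exponential with mean $1/p$.

\begin{theorem}\label{th:upper}
There is a constant $C$, depending only on $\delta$ and $K$, such that under $F_p$ every algorithm with peak budget $\delta$ has throughput at most $\lE(\delta,K)+Cp$. This holds for all $N$ and $\lambda$, and the algorithm may depend on $p$.
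\end{theorem}

\begin{proof}
Fix a server and a horizon $T$. Call a job \emph{long} if its size is positive, and call the number of long jobs at the server its \emph{level}. For $0\le k\le K$, let $T_k$ be the time spent at level $k$ during $[0,T]$, let $W_k\le T_k$ be the work performed in that time, and let $A_k$ be the number of admitted jobs that find level $k$. Then $W_0=0$ and $A_K=0$. Put $A=\sum_kA_k$ and $W=\sum_kW_k$.

The size of a job is independent of the decision to admit it, so the expected number of transitions from level $k$ to $k+1$ is $p\E A_k$. All work is spent on long jobs, and these complete at rate $p$ per unit of work under any scheduling rule. The expected number of transitions from $k+1$ to $k$ is therefore $p\E W_{k+1}$. The first count exceeds the second by zero or one, so
\begin{equation}\label{eq:cross}
\E W_{k+1}\le\E A_k\le\E W_{k+1}+1/p\quad(k<K),\qquad \E A\le\E W+K/p.
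\end{equation}

Each long job causes at most two changes of level. Hence the expected number of sojourns at all levels together is at most $1+2p\E A\le2pT+2K+1$. A sojourn of length $t$ at level $k$ contains at most $\delta t+1$ probes, each of which reports at least $k$ jobs. At most $K$ jobs are admitted before the first of these probes, and at most $K-k$ after each. The sojourn thus contributes at most $(K-k)\delta t+2K$ to $A_k$.

Set $w_k=\E W_k/T$, $z_k=\E(T_k-W_k)/T\ge0$ and $\eta=4Kp+2K(2K+1)/T$. By~\eqref{eq:cross},
\[
w_{k+1}\le(K-k)\delta\,(w_k+z_k)+\eta,\qquad 0\le k<K.
\]
Iterate from $w_0=0$ and sum over $k$. With $w=\sum_kw_k=1-\sum_kz_k$, this gives
\[
w\le\sum_{j=0}^{K-1}z_j\sum_{m=1}^{K-j}\frac{(K-j)!}{(K-j-m)!}\,\delta^m+C'\eta
\]
for some $C'=C'(\delta,K)$. The inner sum is largest at $j=0$, where it equals $1/B(K,\tau)-1$. Hence $w\le(1-w)(1/B(K,\tau)-1)+C'\eta$, which implies $w\le1-B(K,\tau)+C'\eta$. Now use the last inequality in~\eqref{eq:cross}, average over the servers, and let $T\to\infty$.
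\end{proof}

\begin{remark}
Jobs of size zero are only a convenience, here and in Section~\ref{sec:fcfs}. A server can emulate sizes $S+\varepsilon$ from sizes $S$ by idling in place of the first $\varepsilon$ units of service of each job. After rescaling time, each of our upper bounds therefore holds, up to a factor $1+\varepsilon$, for the strictly positive sizes $(S+\varepsilon)/(1+\varepsilon)$.
\end{remark}

\paragraph{Properties of $\lE$}
The next proposition compares the bound with its exponential counterpart.

\begin{proposition}\label{prop:props}
Let $\kappa=1+4/\sqrt K$. Then:
\begin{enumerate}
\item[(i)] $\lambda^*(\delta/\kappa,K)\le\lE(\delta,K)\le\lambda^*(\delta,K)$ for all $\delta$ and $K$;
\item[(ii)] $1-\lE(\delta,K)\sim\delta^{-K}/K!$ as $\delta\to\infty$, for fixed $K$;
\item[(iii)] $\lE(x/K,K)\to\min\{x,1\}$ as $K\to\infty$, for fixed $x>0$.
\end{enumerate}
\end{proposition}

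\begin{proof}
Part (ii) is immediate, and (iii) follows from the standard limit
\begin{equation}\label{eq:erlanglimit}
B(n,\rho n)\to\max\{0,1-1/\rho\}\qquad(n\to\infty).
\end{equation}
For (i), put $b=B(K,\tau)$, and let $Z$ be a Poisson variable of mean $\tau$ conditioned to be at most $K$. Then $\tau(1-b)=\E Z\le M_K(\tau)$, which is the upper bound.

The lower bound amounts to $M_K(t)\le t(1-b)$ for $t=\kappa\tau$. Put $D=K(1-1/\kappa)$ and $b_0=1/(1+D)$. We use the standard facts that $B(j,a)$ is nonincreasing in $j$ and nondecreasing in $a$.

Suppose first that $b\ge b_0$. Since $\Prob(Z=j\mid Z\le j)=B(j,\tau)\ge b$ for $j\le K$, we have $\Prob(K-Z\ge m)\le(1-b)^m$. Thus $K-\E Z\le(1-b)/b\le D$, and
\[
t(1-b)=\kappa\,\E Z\ge\kappa(K-D)=K\ge M_K(t).
\]

Suppose next that $b<b_0$. Let $\Gamma$ be a sum of $K$ independent unit exponentials, so that $t-M_K(t)=\int_0^t\Prob(\Gamma\le s)\,ds$. The hazard rate of $\Gamma$ at $s$ is $B(K-1,s)$. For $s\ge\tau$ it is at least $\beta=B(K-1,\tau)=Kb/(\tau(1-b))$. With $d=t-\tau$, the inequality $1-\ee^{-u}\le2u/(2+u)$ for $u\ge0$ yields
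\[
t-M_K(t)\ge\int_0^d(1-\ee^{-\beta s})\,ds\ge\frac{\beta d^2}{2+\beta d}
=tb\,\frac{D(\kappa-1)}{2(1-b)+Kb(\kappa-1)}.
\]
It remains to show that the last fraction is at least one. Its numerator equals $16/\kappa>3$. Its denominator is affine in $b$, with value $2$ at $b=0$ and value $D(2+\kappa)/(1+D)$ at $b=b_0$. The latter is at most $D(\kappa-1)$ precisely when $D(\kappa-1)\ge3$, which completes the proof.
\end{proof}

Property (iii) shows that for large $K$ roughly one message per $K$ jobs suffices for nearly full utilization. This was shown in~\cite{BBL20} for exponential sizes. By the next theorem it holds uniformly over all distributions with unit mean.

\subsection{The insensitive scheme}\label{sec:scheme}

All our schemes are built from a \emph{local rule}, which operates a single server with an unlimited supply of jobs. The rule specifies when the server is probed and how it schedules its jobs. It also specifies, as a function of the reports so far, how many jobs are admitted at time zero and after each probe.

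To run a local rule on $N$ servers we use the pausing mechanism of~\cite{BBL20}. Each server follows its own independent copy of the rule on a \emph{local clock}. Whenever the rule calls for a job, the server is labeled \emph{open}, and its clock and its work are suspended until a job is delivered. An arriving job goes to an open server chosen uniformly at random, and is blocked if there is none. Both the dispatcher and the server can keep track of the local clock without further messages.

Fix $\varepsilon>0$. The \emph{insensitive scheme} uses the following local rule.
\begin{enumerate}
\item The server has $K$ slots, which are filled at time zero. It is probed at times $\tau,2\tau,\dots$, and all vacant slots are refilled after each probe.
\item A slot is either \emph{active} or \emph{resting}. The server divides its capacity equally among the jobs in active slots.
\item When a job completes, its slot rests for a time $\tau$, then for an independent exponential time of mean $\varepsilon$, and then becomes active. At time zero all slots are in the exponential part of a rest.
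\end{enumerate}
Every rest contains a probe, so a slot always holds a fresh job when it becomes active. The dispatcher acts exactly as in~\cite{BBL20}, and the peak budget is respected. The exponential part of the rest prevents the slots from staying synchronized, as they could with deterministic sizes.

\begin{theorem}\label{th:scheme}
Let $\theta_\varepsilon=1-B(K,\tau+\varepsilon)$. For every $N$, every $\lambda$ and every $F$ with mean one, the insensitive scheme has throughput
\[
\lambda\big(1-B(N,\lambda N/\theta_\varepsilon)\big).
\]
This tends to $\min\{\lambda,\theta_\varepsilon\}$ as $N\to\infty$.
\end{theorem}

Letting $\varepsilon\downarrow0$ here and $p\downarrow0$ in Theorem~\ref{th:upper} proves that $\Lp=\lE$.

\paragraph{Analysis}
The two Erlang formulas in Theorem~\ref{th:scheme} come from two nested closed networks. In the inner one the customers are the slots of a server. In the outer one they are the servers themselves.

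Call a local rule \emph{regenerative with rate $\theta>0$} if its admissions, apart from a fixed number at time zero, split into i.i.d.\ cycles with finite mean length and a finite mean number of admissions, and $\theta$ is the long-run admission rate. The following two propositions are proved in Section~\ref{sec:cqn}.

\begin{proposition}\label{prop:inner}
For every $F$ with mean one, the local rule of the insensitive scheme is regenerative with rate $\theta_\varepsilon$.
\end{proposition}

\begin{proposition}\label{prop:outer}
If a local rule is regenerative with rate $\theta$, then its $N$-server version has throughput $\lambda(1-B(N,\lambda N/\theta))$, which tends to $\min\{\lambda,\theta\}$ as $N\to\infty$. The $N$-server version obeys any peak or average budget that the local rule obeys.
\end{proposition}

Together they give Theorem~\ref{th:scheme}.

\section{FCFS servers and optimality benchmarks}\label{sec:fcfs}

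Under processor sharing a long job ties up one slot. Under FCFS it ties up all $K$, and the jobs behind it may then leave almost at once. We now quantify the resulting loss.

\subsection{Peak budget}

\begin{theorem}\label{th:fcfspeak}
For all $\delta$ and $K$, we have $\LpF(\delta,K)=K\delta/(1+K\delta)$. The upper bound also applies to algorithms that depend on $F$.
\end{theorem}

\begin{proof}
Take $F=F_p$ and use the notation from the proof of Theorem~\ref{th:upper}. Let $G$ be the number of long jobs admitted, so that $\E G=p\E A$. Call a probe \emph{useful} if a job has left since the previous probe. Then $A$ is at most $K$ plus $K$ times the number of useful probes.

No job leaves strictly between the start and the completion of a long job, so each such open interval contains at most one useful probe. Removing these intervals from $[0,T]$ leaves at most $G+1$ intervals, of total length at most $T-W$. These contain at most $\delta(T-W)+G+1$ probes. Hence
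\[
A\le K\delta(T-W)+2K(G+1).
\]
By~\eqref{eq:cross}, the throughput $\theta$ satisfies $\theta\le K\delta(1-\theta)+2Kp$. Letting $p\downarrow0$ gives the upper bound.

For the lower bound, use the local rule that admits $K$ jobs, probes every $\tau$ time units until the server is found empty, and then starts afresh. A cycle lasts at most $\tau$ longer than the total size of its jobs. The rule is thus regenerative with rate at least $K/(K+\tau)$, and Proposition~\ref{prop:outer} applies.
\end{proof}

\subsection{Average budget}

Define
\[
g(x)=1+x-\sqrt{1+x^2},\qquad c_K=(1-1/K)^{K-1}\in(1/\ee,1],
\]
with $c_1=1$. The function $g$ is increasing, with inverse $\theta\mapsto\theta+\theta^2/(2(1-\theta))$. Consequently $y=2(1-g(x))/g(x)$ satisfies
\begin{equation}\label{eq:y}
g(x)(1+y/2)=1,\qquad g(x)(1+1/y)=x.
\end{equation}

\begin{theorem}\label{th:fcfsavg}
For all $\delta$ and $K$,
\[
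g(K\delta)\le\LaF(\delta,K)\le g(K\delta/c_K).
\]
Moreover, there is a distribution $F$, depending on $\delta$ and $K$, under which no FCFS algorithm with average budget $\delta$ has throughput above $g(K\delta/c_K)$, for any $N$ and $\lambda$.
\end{theorem}

For the upper bound we need a job whose completion is costly to detect under every probing schedule. Given $\sigma>0$ and $0<\rho<1$, let $V$ be a sum of $R$ independent uniform variables on $[0,\sigma]$, where $R$ is independent of them and $\Prob(R\ge j)=\rho^j$. This is the law of the waiting time in an M/D/1 queue. Put
\[
\alpha=\frac{\sigma(1-\rho)}{\rho}=\frac{\sigma^2}{2\E V}.
\]

\begin{lemma}\label{lem:inspect}
Let $0\le t_1\le t_2\le\cdots$ tend to infinity, and let $\nu$ be the number of indices $j$ with $t_j<V$. Then $\E[\alpha\nu+t_{\nu+1}-V]\ge\sigma$.
\end{lemma}

\begin{proof}
Let $H(t)=\Prob(V>t)$ for real $t$. Conditioning on the first summand gives $(\alpha+\sigma)H(t)=\int_{t-\sigma}^tH$ for $t\ge0$. As $H$ is nonincreasing, $H(t)(s-t)\ge\int_t^sH$ whether $s$ is larger or smaller than $t$. Therefore
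\[
H(t_j)(\alpha+t_{j+1}-t_j)=\int_{t_j-\sigma}^{t_j}H+H(t_j)(t_{j+1}-\sigma-t_j)\ge\int_{t_j-\sigma}^{t_{j+1}-\sigma}H.
\]
Also $t_1\ge\int_{-\sigma}^{t_1-\sigma}H$. Summing these inequalities gives
\[
\E[\alpha\nu+t_{\nu+1}]=t_1+\sum_{j\ge1}H(t_j)(\alpha+t_{j+1}-t_j)\ge\int_{-\sigma}^\infty H=\sigma+\E V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fcfsavg}]
\emph{Lower bound.} Suppose that probes are sent at times $(U+j)\sigma$, $j\ge0$, with $U$ uniform on $[0,1]$, until one falls at or after a given time $Y$. Then
\begin{equation}\label{eq:offset}
\E[\text{number of probes}]=1+Y/\sigma,\qquad \E[\text{time of last probe}]=Y+\sigma/2.
\end{equation}
Take $y$ as in~\eqref{eq:y} with $x=K\delta$, and let $\sigma=Ky$. The local rule admits $K$ jobs, probes in this manner until the server is found empty, and starts afresh with a new $U$. Since the $K$ jobs have mean total size $K$, the rule has admission rate $1/(1+y/2)=g(x)$ and message rate $g(x)(1+1/y)/K=\delta$, for every $F$. Now apply Proposition~\ref{prop:outer}.

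\emph{Upper bound.} Put $\gamma=c_K/K$ and $x=\delta/\gamma$. Take $y$ as in~\eqref{eq:y}, let $\sigma=y/\gamma$, and choose $\rho$ so that $\E V=K$. Each job is independently \emph{marked} with probability $1/K$. Marked jobs have sizes distributed as $V$, and the others have size zero. This defines $F$.

Fix a server, and draw in advance the marks and sizes $S_1,S_2,\dots$ of the jobs it will receive. Fix $T$, and modify the algorithm after time $T$ as follows. No more jobs are admitted, the server works without interruption, and it is probed at times $T+1,T+2,\dots$ until it is found empty, at time $T'$. The work left at time $T$ is at most $K$ times the maximum of a Poisson$(\lambda NT)$ number of job sizes. Hence $\E[T'-T]=o(T)$, and this also bounds the expected number of added probes. Let $A$ and $P$ be the numbers of admissions and probes at this server up to time $T'$.

Let $\mathcal G_i$ be generated by the arrival process, all randomization, the jobs of the other servers, the marks and sizes of jobs $1,\dots,i-1$, and the mark of job $i$. The event $\{i\le A\}$ belongs to $\mathcal G_i$ and is independent of the mark and size of job $i$. The admitted jobs thus have expected total size $\E A$, and the expected number of marked ones among them is $\E A/K$.

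Consider an admitted marked job $i$. Under FCFS, the evolution that would result from $S_i=\infty$ is $\mathcal G_i$-measurable. In that evolution, let $t_1\le t_2\le\cdots$ be the service attained by job $i$ at the successive probes after it enters service. These values tend to infinity. The dispatcher cannot distinguish the actual evolution from this one before the first probe of the server that follows the completion of job $i$. We call that probe its \emph{detection}. It follows that exactly $\nu_i=\#\{j:t_j<S_i\}$ probes find job $i$ in service, and that the time $O_i$ from completion to detection is at least $t_{\nu_i+1}-S_i$. By Lemma~\ref{lem:inspect},
\begin{equation}\label{eq:perjob}
\E[\alpha\nu_i+O_i\mid\mathcal G_i]\ge\sigma.
\end{equation}

Call the marked job $i$ \emph{isolated} if jobs $i+1,\dots,i+K-1$ are unmarked. This has probability $c_K$, independently of $\mathcal G_i$ and $S_i$, which together determine $\nu_i$ and $O_i$. Job $i+K$ cannot be admitted before job $i$ is detected. So if job $i$ is isolated, the server performs no work during the $O_i$ time units after its completion, and the detection finds no marked job in service. Different isolated jobs give disjoint periods and different detections. Writing $\sum'$ for the sum over admitted marked jobs, we obtain
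\[
\E P\ge\E{\sum}'(\nu_i+c_K),\qquad \E T'\ge\E A+c_K\,\E{\sum}'O_i.
\]
Multiply the first inequality by $\alpha c_K=y^2/(2\gamma)$, add the second, and use~\eqref{eq:perjob}:
\[
\E T'+\frac{y^2}{2\gamma}\,\E P\ge\Big(1+y+\frac{y^2}{2}\Big)\E A.
\]
Averaging over the servers and letting $T\to\infty$ bounds the throughput by $(1+xy^2/2)/(1+y+y^2/2)$. By~\eqref{eq:y}, this equals $g(x)$.
\end{proof}

\subsection{Comparison with the insensitive scheme}

For $K=10$ and $\delta=1/5$, the formulas give the following rounded values.
\begin{center}
\begin{tabular}{lll}
\hline
Job sizes & Scheduling and budget & Throughput\\
\hline
exponential & any scheduling, either budget & $0.996$\\
worst case & any scheduling, peak budget & $0.982$\\
worst case & FCFS, average budget & between $0.764$ and $0.904$\\
worst case & FCFS, peak budget & $0.667$\\
\hline
\end{tabular}
\end{center}

More generally, $1-\lambda^*(\delta,K)\sim\delta^{-K}/(K+1)!$ as $\delta\to\infty$, while
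\begin{equation}\label{eq:gasym}
1-g(x)=\frac{1+O(x^{-2})}{2x}\qquad(x\to\infty).
\end{equation}
FCFS servers therefore need a message rate of order $\delta^K$ to guarantee the throughput $\lambda^*(\delta,K)$. For $K\ge2$, no constant factor can play the role that $1+4/\sqrt K$ plays in Proposition~\ref{prop:props}.

\section{Extension aimed at high throughput under FCFS}\label{sec:ext}

The FCFS scheme in Theorem~\ref{th:fcfsavg} lets the server run empty after every $K$ jobs. The upper bound only forces idleness after isolated jobs, which are rarer by the factor $c_K$. We now show that the upper bound has the correct constant.

\begin{theorem}\label{th:sharp}
As $K\delta\to\infty$,
\[
1-\LaF(\delta,K)=\frac{(1-1/K)^{K-1}}{2K\delta}\Big(1+O\big((K\delta)^{-1/3}\big)\Big),
\]
where the implied constant does not depend on $K$.
\end{theorem}

Because of the uniformity in $K$, the theorem includes hyper-scalable regimes in which $\delta$ tends to zero.

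The local rule has a spacing $\sigma>0$ and positive integer parameters $r$ and $\ell\le K$. It works in cycles of $J=rK\ell$ jobs, which are grouped in order of admission into \emph{blocks} of $\ell$ jobs. At the start of a cycle and after each probe, the queue is refilled to $K$, as far as jobs of the cycle remain. The server works in FCFS order without idling voluntarily. The cycle ends when a probe shows that all $J$ jobs have left.

The probes are organized in \emph{phases}. A phase concerns the first block that is unfinished when the phase starts. It ends at the first probe showing that this block has finished, and the next phase then begins. Measured from the start of the phase, the schedule consists of \emph{fine} probes at times $\sigma/r,2\sigma/r,\dots,\sigma$, followed by \emph{coarse} probes at times $(1+U+j)\sigma$, $j\ge0$. The uniform offset $U$ is drawn afresh for each phase.

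\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The lower bound on $1-\LaF$ follows from Theorem~\ref{th:fcfsavg} and~\eqref{eq:gasym}. For the upper bound we analyze one cycle of the above rule, for an arbitrary $F$. Let $Y_j$ be the total size of block $j$, and put $m=\lfloor K/\ell\rfloor$.

Each block has at most one phase. Since $\ell\le K$, all its remaining jobs are present when the phase starts, so the server works on that block until it finishes. By~\eqref{eq:offset}, the phase uses on average at most $r+1+Y_j/\sigma$ probes, given the job sizes. The mean cycle length is at least $J$. The message rate is therefore at most
\begin{equation}\label{eq:rate}
\frac{r+1}{\ell}+\frac1\sigma.
\end{equation}

Idle time occurs only in intervals between probes that end with an empty server. The last interval of the cycle contributes at most $\sigma$. Any other such interval began with $K$ jobs, so there are at most $J/K$ of them. Those ending in a fine probe contribute at most $\sigma/r$ each.

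Consider one of the remaining intervals, ending in a coarse probe in the phase of block $j$. The block outlasted the fine probes, so $Y_j>\sigma$. The $K$ jobs present at the start of the interval included all of blocks $j+1,\dots,j+m-1$. These were served within the interval, so $Y_{j+1},\dots,Y_{j+m-1}\le\sigma$. With $q=\Prob(Y_1>\sigma)$, these conditions on the sizes hold with probability
\[
q(1-q)^{m-1}\le c_m/m.
\]
The idle time is at most the time from the completion of block $j$ to the next coarse probe. Given all job sizes and the earlier offsets, that time has mean $\sigma/2$ by~\eqref{eq:offset}. Altogether, the expected idle time per job is at most
\begin{equation}\label{eq:idle}
I=\frac{\sigma c_m}{2m\ell}+\frac{\sigma}{rK}+\frac\sigma J.
\end{equation}
The rule is thus regenerative with rate at least $1/(1+I)\ge1-I$.

Now take $r=\lceil(K\delta)^{1/3}\rceil$ and $\ell=\lceil K/r\rceil$. Then $(r+1)/\ell\le r(r+1)/K=O(\delta/r)$. For large $K\delta$ we can therefore make~\eqref{eq:rate} equal to $\delta$ with $\sigma=(1+O(1/r))/\delta$.

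If $\ell=1$, then $c_m/(m\ell)=c_K/K$. Otherwise $\ell<2K/r$, so that $m\ge\lfloor r/2\rfloor$ and $m\ell\ge K(1-2/r)$. In that case $c_m=\ee^{-1}(1+O(1/m))\le c_K(1+O(1/r))$. In both cases~\eqref{eq:idle} gives
\[
I\le\frac{c_K}{2K\delta}\big(1+O(1/r)\big),
\]
with an absolute implied constant. Proposition~\ref{prop:outer} completes the proof.
\end{proof}

\section{Closed queueing network and further proofs}\label{sec:cqn}

Consider $M$ customers who alternate between a processor-sharing node of speed $a$ and an infinite-server node. In its $k$-th \emph{round}, a customer requires an amount $s_k\ge0$ of service at the first node and then rests for a time $h_k\ge0$ at the second. The sequences of different customers are independent and identically distributed. We need two cases.
\begin{enumerate}
\item[(a)] The $s_k$ are i.i.d.\ with mean one. Each rest consists of a constant $\tau$ followed by an independent exponential time of mean $\varepsilon$, and $\bar h=\tau+\varepsilon$. All customers start in the exponential part of a rest.
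\item[(b)] The $s_k$ are i.i.d.\ unit exponentials. Independently of them, the $h_k$ are the gaps between successive admissions of a regenerative local rule with rate $1/\bar h$. All customers start at the processor-sharing node.
\end{enumerate}
In both cases each round contains a designated \emph{exponential stage}: the end of the rest in (a), and the service in (b). Let $\mathcal E$ denote the configuration in which every customer is in such a stage.

The following is a version of classical insensitivity results~\cite{BCMP,Kelly,KM,KRS}. We give a proof because we need both dependent rests and convergence from a specified initial state.

\begin{proposition}\label{prop:cqn}
In both cases, the long-run fraction of time during which the processor-sharing node is empty equals $B(M,a\bar h)$ almost surely. In case (a), the network observed at times $\tau,2\tau,\dots$ returns to $\mathcal E$ after a time of finite mean.
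\end{proposition}

\subsection{Proof of Proposition~\ref{prop:cqn}}

In case (b), we first replace the rests by a stationary version. Omit the initial admissions, bias the first cycle by its number of admissions, and start from a uniformly chosen admission in that cycle. The gaps then form a stationary ergodic sequence with mean $\bar h$. For some fixed $k_0$, the actual law of $(h_k)_{k>k_0}$ is absolutely continuous with respect to this one. We return to the actual rests in the last step.

\emph{Stationary regime.} For each customer, lay intervals of lengths $\dots,s_k,h_k,s_{k+1},\dots$ along a real line, and take the translation-invariant version of this random partition. The origin lies in a service interval with probability $1/(1+\bar h)$. Let $\omega$ denote the $M$ independent partitions. For $u\in\mathbb R^M$, let $n(u)$ be the number of coordinates that lie in a service interval, and let $\omega_u$ denote the partitions as seen from $u$.

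The network is described by the flow $\varphi_t$ on $\mathbb R^M$ whose $i$-th velocity $v_i(u)$ is $a/n(u)$ if $u_i$ lies in a service interval, and $1$ otherwise. Put
\[
\Phi(u)=n(u)!\,a^{-n(u)}.
\]
Then $\Phi(u)v_i(u)$ does not depend on $u_i$. Inside each box of the product partition the flow is a translation. When it crosses a face orthogonal to the $i$-th axis, volumes are multiplied by $v_i^{\rm new}/v_i^{\rm old}=\Phi^{\rm old}/\Phi^{\rm new}$. Trajectories that cross two faces at once form a null set. Hence $\varphi_t$ is a bijection preserving $\Phi(u)\,du$, and for any bounded measurable $f$ and any cube $Q$,
\[
\int_Q\Phi(u)f(\omega_{\varphi_t(u)})\,du=\int_{\varphi_t(Q)}\Phi(u)f(\omega_u)\,du.
\]
The velocities are bounded, so $\varphi_t(Q)$ and $Q$ differ only within a bounded distance of the boundary of $Q$. Take expectations, divide by the volume of $Q$, and let $Q$ grow. By translation invariance,
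\[
\E[\Phi(0)f(\omega_{\varphi_t(0)})]=\E[\Phi(0)f(\omega)].
\]
The network is thus stationary under the law of $\omega$ reweighted by $\Phi(0)$. Under that law, the probability of $n$ customers at the processor-sharing node is proportional to $\binom Mn n!\,a^{-n}\bar h^{M-n}$. For $n=0$ it equals $B(M,a\bar h)$.

\emph{Ergodicity.} Record for each customer its current stage, the remaining length of that stage unless it is a designated exponential stage, and the lengths of all its future stages other than the designated ones. This gives a stationary Markov process $X_t$. The configuration $\mathcal E$ has positive probability. Given $\mathcal E$, the $M$ recorded sequences are independent and have their stationary ergodic laws.

Any invariant event agrees almost surely with an event $\{X_0\in\mathcal D\}$ such that $\mathbf 1_{\mathcal D}(X_t)=\mathbf 1_{\mathcal D}(X_0)$ almost surely for each $t$. From $\mathcal E$, with positive probability, any given customer completes exactly one round while the others remain in their exponential stages. On $\mathcal E$, the indicator of $\mathcal D$ is therefore invariant under shifting any one of the $M$ sequences, and so is almost surely constant. From every state, the process is in $\mathcal E$ at a sufficiently late integer time with positive probability, since it suffices that the next exponential stage of each customer is long. The indicator is thus almost surely constant, and the process is ergodic.

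By the ergodic theorem, the first claim holds when the network starts in $\mathcal E$ with almost any choice of the recorded sequences. This settles it in case (a). In that case the future lengths are i.i.d., so the process remains Markov when they are not recorded. Then $\mathcal E$ is a single state of positive stationary probability, and the second claim follows from Kac's recurrence lemma.

\emph{Initial condition in case (b).} Condition on the actual rests. By absolute continuity, almost surely each of the countably many ways of deleting at least $k_0$ initial terms from every sequence yields a starting point in $\mathcal E$ for which the claim holds. Every customer completes infinitely many rounds. It therefore suffices to show that $\mathcal E$ is visited at arbitrarily late times.

For large $t$, at most $2at$ services are completed by time $t$. The time in $[0,t]$ during which a given customer has a remaining rest above $L$ is then at most $\sum_{k\le2at}(h_k-L)^+$. By the ergodic theorem, this is eventually below $t/(2M)$ if $L$ is large enough. So there are arbitrarily late times at which all remaining rests are at most $L$. From any such state, no service is completed in the next $L$ time units with probability at least $\ee^{-aL}$, and the network is then in $\mathcal E$. The conditional Borel--Cantelli lemma finishes the proof.\qed

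\subsection{Proofs of Propositions~\ref{prop:inner} and~\ref{prop:outer}}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Give each slot its own i.i.d.\ sequence of job sizes. In local time the slots form the network of case (a), with $M=K$ and $a=1$. The server therefore works for a fraction $\theta_\varepsilon$ of the time. By the strong law of large numbers, applied to each slot, jobs are completed and hence admitted at rate $\theta_\varepsilon$.

The probes at which the network is in $\mathcal E$ split the evolution into i.i.d.\ cycles. These have finite mean length by Proposition~\ref{prop:cqn}. Each probe leads to at most $K$ admissions, so the mean number of admissions per cycle is finite as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
In their local times, the servers follow independent copies of the rule, unaffected by the arrival process. When $n\ge1$ servers are open, each receives a job at rate $\lambda N/n$. After receiving its $k$-th job, a server is not open for a time equal to the $k$-th gap between the admissions of its rule. This is case (b), with $M=N$, $a=\lambda N$ and $\bar h=1/\theta$.

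Jobs are admitted at rate $\lambda N$ whenever some server is open. Proposition~\ref{prop:cqn} and bounded convergence give the throughput, and~\eqref{eq:erlanglimit} gives its limit. A local clock never runs faster than real time, so either budget carries over.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under the peak budget, the distribution-free counterpart of $\lambda^*(\delta,K)$ is $1-B(K,1/\delta)$ when servers may choose their schedule, and $K\delta/(1+K\delta)$ when they serve in order of arrival. The first value can be approached with the dispatcher of~\cite{BBL20} unchanged. Within that budget, robustness to the job size distribution is therefore a matter of scheduling at the servers.

Under the average budget our results are bounds when $K\ge2$. In terms of the message rate, they leave a gap of at most a factor $1+4/\sqrt K$ for general scheduling. For FCFS the gap is less than a factor $\ee$, and it closes as $K\delta\to\infty$. Finding the exact values remains open. It would also be of interest to know how much of the FCFS loss persists when the variance of the job sizes is bounded, since the variance of $F_p$ diverges as $p\downarrow0$.

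\end{document}
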